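# The threshold for the corrective term in comparison inequalities for suprema of bounded empirical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison inequalities for the supremum $Z$ of a centered empirical process add a corrective term to the largest individual variance $n\sigma^2$. For uniformly bounded classes and large i.i.d. samples, we find the size of $\mathbb E[Z]$ from which this term can be necessary. It is $\rho\sqrt{n\log n}$, where $\rho$ is an $L^2$ radius of the class, equal to $2\sigma$ for norms. If $\mathbb E[Z]$ is at most a fixed fraction of this level, the Poisson and Gaussian–Poisson inequalities of Bentkus and Pinelis hold for $Z-\mathbb E[Z]$ with no correction. For every $\sigma<1$ and $\rho\le2\sigma$, we construct a class which asymptotically does not exceed this level and has $\operatorname{Var}(Z)=n\sigma^2+(2+o(1))\mathbb E[Z]$ along a subsequence. The uncorrected binomial inequality has the same threshold for classes that stay away from the extremal two-point law. Without that restriction, it holds for Donsker classes and large $n$, but can fail when $\mathbb E[Z]=O(\sqrt n)$.

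**Keywords:** concentration inequalities; generalized moments; empirical processes; weak variance; Hoeffding decomposition.

**AMS MSC 2010:** 60E15; 60F10.

## 1 Introduction

Consider independent observations $X_1,X_2,\dots$ with law $P$, and a countable class $\mathcal F$ of measurable functions with values in $[-a,1]$ and mean zero. Write $S_k(f):=f(X_1)+\dots+f(X_k)$ and $\|f\|:=P(f^2)^{1/2}$, and put

$$Z:=\sup_{f\in\mathcal F}S_n(f),\qquad \sigma:=\sup_{f\in\mathcal F}\|f\|,\qquad m_+^3:=\sup_{f\in\mathcal F}P(f_+^3),$$

$$e_k:=\mathbb E\sup_{f\in\mathcal F}S_k(f),\qquad E_k:=e_k/k,\qquad \bar E:=(E_1+\dots+E_n)/n .$$

We assume $\sigma>0$. The variance of the supremum of a centered Gaussian process never exceeds the largest individual variance. This is false for empirical processes, and the known bounds carry a corrective term. In this Note we ask how large $\mathbb E[Z]$ must be before a correction is needed.

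**Definition 1.1.** For $x,y>0$, $\mathcal B_0(-x,y)$ is the centered law on $\{-x,y\}$. Its variance is $xy$. We write $B_n(v)$ for a sum of $n$ independent variables with law $\mathcal B_0(-v,1)$. The variables $\Gamma_v$ and $\tilde\Pi_v$ are centered Gaussian and centered Poisson with variance $v$. They are taken independent whenever they are added.

**Definition 1.2.** For centered variables $U,V$ and $j\in\{2,3\}$, we write $U\preceq_jV$ if $\mathbb E(U-t)_+^j\le\mathbb E(V-t)_+^j$ for all real $t$.

For variables with finite third moments, letting $t\to-\infty$ shows that $U\preceq_jV$ implies $\operatorname{Var}(U)\le\operatorname{Var}(V)$. By Taylor's formula, $U\preceq_jV$ is then equivalent to $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ on the class $\mathcal G^j$ of [9], which consists of the $\mathcal C^{j-1}$ functions with $\varphi,\dots,\varphi^{(j-1)}$ convex.

When $\mathcal F$ has one element, Bentkus [2] and Pinelis [12] proved that

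$$Z-\mathbb E[Z]\preceq_2B_n(v)\preceq_2\tilde\Pi_{nv},\qquad Z-\mathbb E[Z]\preceq_3\Gamma_{n(v-\beta)}+\tilde\Pi_{n\beta},\tag{1.1}$$

with $v=\sigma^2$ and $\beta=m_+^3$. Marchina [9, Theorem 2.4] extended (1.1) to arbitrary classes bounded above by 1. He increases $v$ and $\beta$ by terms that are at most $2\bar E$ and $3\bar E$, the first being equivalent to $2\bar E$ as $\bar E\to0$.

Likewise, the versions of Talagrand's inequality [13] due to Bousquet [4] and to Klein and Rio [8] have the variance factor $n\sigma^2+2\mathbb E[Z]$. The refined rate function of [10] also comes with a corrective term. Theorem 2.1 (i) of [9] has none, but it requires $a\ge1$ and takes $v=a$, the largest variance that the range allows.

We show that the Poisson and Gaussian–Poisson bounds hold for large $n$ with both corrections deleted, provided that $\mathbb E[Z]/\sqrt{n\log n}$ stays a fixed amount below an explicit radius of the class. No entropy condition is needed. For $\sigma<1$, an example shows that this constant is optimal, and that the whole variance correction can be required as soon as it is reached. To our knowledge, this threshold has not been identified before. Unlike (1.1), our positive results use the lower bound $f\ge-a$, and we do not compute how large $n$ must be.

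We shall use the following martingale inequality.

**Proposition 1.3** ([2, Lemmas 4.4 and 4.5]; see [9, Proposition 1.3]). *Let $\Delta_1,\dots,\Delta_n$ be martingale differences with $\Delta_k\le y$ and conditional variances at most $s_k^2$, where $y$ and the $s_k$ are positive constants. If $\sum_ks_k^2\le nv$, then $\sum_k\Delta_k\preceq_2yB_n(v/y^2)$.*

**Remark 1.4.** Our proof starts from the martingale decomposition and the exchangeability argument of [9]. We add to them the deficit in the Efron–Stein inequality, which the Hoeffding decomposition expresses exactly [7]. The role of higher-order terms in such deficits is familiar from superconcentration [5]. The new step is a lower bound on this deficit that holds along the beginning of the martingale.

## 2 Results

### 2.1 Below the threshold

In the first theorem, $\sigma$ only needs to be an upper bound on the norms.

**Theorem 2.1.** *Fix $a,\sigma>0$, $0<\varepsilon<\rho$ and $0<\beta<\sigma^2$. There is an integer $n_0$, depending only on these numbers, with the following property. Let $n\ge n_0$, let $P$ be any law, and let $\mathcal F$ be a countable class of centered functions with values in $[-a,1]$ and norms at most $\sigma$. Assume that*

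$$\text{for each } g\in\mathcal F \text{ with } \|g\|>\sigma-\varepsilon,\ \text{ some } f\in\mathcal F \text{ satisfies } \|f-g\|\ge\rho,\tag{2.1}$$

$$\mathbb E[Z]\le(\rho-\varepsilon)\sqrt{n\log n}.\tag{2.2}$$

*Then:*

*(a) $Z-\mathbb E[Z]\preceq_2\tilde\Pi_{n\sigma^2}$.*

*(b) If $P(f_+^3)\le\beta$ for all $f\in\mathcal F$, then $Z-\mathbb E[Z]\preceq_3\Gamma_{n(\sigma^2-\beta)}+\tilde\Pi_{n\beta}$.*

*(c) If $P((f+\sigma^2)_+^2)\le\sigma^2+\sigma^4-\varepsilon$ for all $f\in\mathcal F$, then $Z-\mathbb E[Z]\preceq_2B_n(\sigma^2)$.*

**Remark 2.2.** Part (a) gives $\operatorname{Var}(Z)\le n\sigma^2$, and also Bousquet's inequality without the term $2\mathbb E[Z]$:

$$\log\mathbb Ee^{\lambda(Z-\mathbb E[Z])}\le n\sigma^2(e^\lambda-1-\lambda)\quad\text{for all }\lambda\ge0 .$$

Concerning (c), one always has $P((f+\sigma^2)_+^2)\le\sigma^2+\sigma^4$. Equality holds exactly when $f(X_1)$ has law $\mathcal B_0(-\sigma^2,1)$.

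For a fixed class, define its radius as seen from the functions of largest variance:

$$\rho(\mathcal F):=\lim_{\varepsilon\downarrow0}\ \inf_{g\in\mathcal F,\ \|g\|>\sigma-\varepsilon}\ \sup_{f\in\mathcal F}\|f-g\| .$$

It lies between half the $L^2(P)$ diameter of $\mathcal F$ and the diameter. It equals $2\sigma$ when $\mathcal F=-\mathcal F$. Since $P(f^2)\le(1+a)P(f_-)$, we also have $0<m_+^3<\sigma^2$. Theorem 2.1 therefore gives the following.

**Corollary 2.3.** *Let $P$ and $\mathcal F$ be fixed, as in the Introduction, with $\limsup_n e_n/\sqrt{n\log n}<\rho(\mathcal F)$. Then the conclusions of (a), and of (b) with $\beta=m_+^3$, hold for all large $n$. So does that of (c) if*

$$\sup_{f\in\mathcal F}P((f+\sigma^2)_+^2)<\sigma^2+\sigma^4.\tag{2.3}$$

**Example 2.4** (Norms). Let $Z$ be the norm of a sum of $n$ i.i.d. centered vectors in the unit ball of a separable Banach space, with weak variance $\sigma^2$. Then (a) holds for large $n$ whenever $\limsup\mathbb E[Z]/\sqrt{n\log n}<2\sigma$.

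Since $n_0$ does not depend on the class, the space may also vary with $n$. In $\ell_\infty^d$ one has $\mathbb E[Z]\le\sigma\sqrt{2n\log(2d)}+\log(2d)$ by [3, Corollary 2.6]. Hence (a) holds for $d\le n^{2-\delta}$ and $n\ge n_0(\sigma,\delta)$, whatever the dependence between the coordinates.

### 2.2 At the threshold

**Theorem 2.5.** *Let $0<\sigma<1$ and $0<\rho\le2\sigma$. There are a law $P$ and a countable Glivenko–Cantelli class $\mathcal F$ of centered functions with values in $[-1,1]$, satisfying (2.3), such that $\sup_{\mathcal F}\|f\|=\sigma$, $\rho(\mathcal F)=\rho$ and*

$$\limsup_{n\to\infty}\frac{e_n}{\sqrt{n\log n}}=\rho,$$

*while, along a sequence of integers $n$ tending to infinity,*

$$\mathbb E[Z]\sim n\bar E\sim\rho\sqrt{n\log n},\qquad \operatorname{Var}(Z)=n\sigma^2+(2+o(1))\,\mathbb E[Z].$$

*For $\rho=2\sigma$, $Z$ is a norm as in Example 2.4.*

**Remark 2.6.** For this class the conclusions of (a), (b) and (c) fail infinitely often. So the strict inequality on the upper limit in Corollary 2.3 cannot be relaxed.

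The transition is abrupt. Under (2.1) and (2.2), our proof gives $\operatorname{Var}(Z)\le n\sigma^2-n^{1/2+\alpha}+1$ for some $\alpha>0$, so that $(\operatorname{Var}(Z)-n\sigma^2)/\mathbb E[Z]\to-\infty$. At the threshold this ratio can approach 2, the largest value allowed by [4].

### 2.3 The binomial comparison

Condition (2.3) excludes the set-indexed classes of [9, Example 2.3]. The next result shows that this exclusion is necessary.

**Theorem 2.7.** *(i) If $\mathcal F$ is a fixed $P$-Donsker class as in the Introduction, then $Z-\mathbb E[Z]\preceq_2B_n(\sigma^2)$ for all large $n$.*

*(ii) For every $p\in\,]0,1/2[$ there is a countable family $\mathcal S$ of subsets of $[0,1]$, each of Lebesgue measure $p$, with the following property. For the uniform law and $\mathcal F=\{(\mathbb 1_S-p)/(1-p):S\in\mathcal S\}$, one has $e_n=O(\sqrt n)$, but $Z-\mathbb E[Z]\preceq_2B_n(\sigma^2)$ fails for infinitely many $n$.*

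## 3 Proofs

It suffices to prove Theorem 2.1 for finite classes. Indeed, take the first $l$ elements of $\mathcal F$ and, for each one that needs it, add a function $f$ given by (2.1). The resulting class satisfies (2.1) and (2.2), and we may let $l\to\infty$ by dominated convergence.

Put $b:=1+a$ and $W:=Z-\mathbb E[Z]$. Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $X_1,\dots,X_k$. Then $W=\sum_k\Delta_k$, where

$$\Delta_k:=\mathbb E_kZ-\mathbb E_{k-1}Z=h_k(X_k)$$

and $h_k$ is a $P$-centered function depending on $X_1,\dots,X_{k-1}$. Throughout, $N:=n-k+1$. By symmetry, the first-order terms in the Hoeffding decomposition of $Z$ given $X_1,\dots,X_{k-1}$ are the $h_k(X_i)$, $i\ge k$. The remaining terms add up to

$$H_k:=Z-\mathbb E_{k-1}Z-\sum_{i=k}^nh_k(X_i).$$

**Lemma 3.1.** *We have $-b\le\Delta_k\le1$. For every nondecreasing convex $\phi\in\mathcal C^1$,*

$$\mathbb E_{k-1}\phi(\Delta_k)\le\sup_{f\in\mathcal F}P(\phi\circ f)+\phi'(1)E_N.\tag{3.1}$$

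*Moreover,*

$$\mathbb E_{k-1}\Delta_k^2=\|h_k\|^2\le\sigma^2+2E_N-\frac2N\,\mathbb E_{k-1}H_k^2.\tag{3.2}$$

*Proof.* Apart from the last term of (3.2), we follow [9]. Let $Z^{(i)}$ be the supremum computed without $X_i$. Let $f_\tau$ and $f_{\tau_i}$ be the first maximizers, in a fixed enumeration, for $Z$ and $Z^{(i)}$. Then $Y_i:=Z-Z^{(i)}$ satisfies

$$f_{\tau_i}(X_i)\le Y_i\le f_\tau(X_i).$$

Put $R_i:=Y_i-f_{\tau_i}(X_i)\in[0,b]$. The index $\tau_i$ does not depend on $X_i$, and $\tau$ is a symmetric function of the sample. Hence, for $i\ge k$,

$$0\le\mathbb E_{k-1}R_i=\mathbb E_{k-1}Y_i\le\frac1N\,\mathbb E_{k-1}\sum_{l=k}^nf_\tau(X_l)\le E_N.\tag{3.3}$$

Since $\Delta_k=\mathbb E_kY_k-\mathbb E_{k-1}Y_k$, we get $-b\le\Delta_k\le\mathbb E_kY_k\le1$. Jensen's inequality and $\phi(Y_k)\le\phi(f_{\tau_k}(X_k))+\phi'(1)R_k$ give (3.1). Similarly, $Y_i^2\le f_{\tau_i}^2(X_i)+2R_i$ gives $\mathbb E_{k-1}Y_i^2\le\sigma^2+2E_N$.

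Let $Z=\sum_{I\subset\{k,\dots,n\}}Z_I$ be the conditional Hoeffding decomposition, and let $\mathbb E^{(i)}$ denote integration in $X_i$ alone. Then

$$N\|h_k\|^2+2\,\mathbb E_{k-1}H_k^2\le\sum_I|I|\,\mathbb E_{k-1}Z_I^2=\sum_{i\ge k}\mathbb E_{k-1}(Z-\mathbb E^{(i)}Z)^2\le\sum_{i\ge k}\mathbb E_{k-1}Y_i^2 .$$

This proves (3.2). $\square$

Call $T$ a *regular sum* with constant $\Lambda$ if it is a sum of $n$ independent centered variables $\eta_i$ with $\mathbb Ee^{|\eta_i|}\le\Lambda$, and $\operatorname{Var}(T)\ge n/\Lambda$. Let $\bar\Phi$ be the standard normal tail. The next lemma is the Cramér–Petrov expansion [11, Chapter VIII]. We recall its proof because we need uniform constants.

**Lemma 3.2.** *There are $c,C>0$, depending only on $\Lambda$, such that for $n\ge C$ every regular sum with variance $s^2$ satisfies*

$$\Big|\log\frac{\mathbb P(T>su)}{\bar\Phi(u)}-\frac{u^3\,\mathbb ET^3}{6s^3}\Big|\le C\Big(\frac{1+u}{\sqrt n}+\frac{u^4}n\Big)\quad\text{for }0\le u\le c\sqrt n,$$

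*and $\mathbb P(T>x)\le\exp(-c\min(x^2/n,x))$ for $x\ge0$.*

*Proof.* On $[0,1/2]$, the derivatives of orders 2, 3 and 4 of $L(\lambda):=\log\mathbb Ee^{\lambda T}$ are $O(n)$. The last assertion is then Chernoff's bound.

The equation $L'(\lambda)=su$ has a solution $\lambda=u/s+O(u^2/n)$, for which

$$L(\lambda)-\lambda su=-\frac{u^2}2+\frac{u^3\,\mathbb ET^3}{6s^3}+O(u^4/n),\qquad w:=\lambda\sqrt{L''(\lambda)}=u+O(u^2/\sqrt n).$$

Put $M(w):=e^{w^2/2}\bar\Phi(w)$. The Berry–Esseen theorem under the law tilted by $e^{\lambda T}$ gives

$$\mathbb P(T>su)=e^{L(\lambda)-\lambda su}\big(M(w)+O(n^{-1/2})\big).$$

We conclude because $M(w)$ and $|M'(w)|/M(w)$ are both of order $1/(1+w)$. $\square$

Until the end of the proof of Theorem 2.1, we assume (2.1) and (2.2). The constants $c,C>0$ and the meaning of "large $n$" depend only on the parameters of that theorem. Set

$$\omega:=n^{-1/2}\log^2n,\qquad t_1:=\sqrt n\log^3n .$$

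The sequence $(e_k)$ is nondecreasing by Jensen's inequality. Thus $E_N\le e_n/N$, and

$$\bar E=o(\omega),\qquad \max_{n/2\le N\le n}E_N=o(\omega).\tag{3.4}$$

The following lemma is the source of the threshold. Put

$$q:=\frac{\rho-\varepsilon/2}{\rho-\varepsilon/4}<1,\qquad\alpha:=\frac{1-q^2}8,\qquad k_0:=\lceil n^{1-\alpha}\rceil .$$

**Lemma 3.3.** *For large $n$, outside an event of probability at most $\exp(-cn^\alpha)$,*

$$\mathbb E_{k-1}\Delta_k^2\le\sigma^2-n^{-1/2+3\alpha}\quad\text{for all }k\le k_0.\tag{3.5}$$

*Proof.* By a union bound, we may fix $k\le k_0$. Choose $\delta\in\,]0,\sigma/3[$ with $3\delta+\sqrt{6\sigma\delta}\le\varepsilon/4$.

We first show that $h_k$ is close to the deterministic function $h_1$. Let $U:=Z-\mathbb E[Z\mid X_k,\dots,X_n]$. Changing one observation changes $Z$ by at most $b$. The bounded differences inequality, applied to $X_1,\dots,X_{k-1}$, gives

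$$\mathbb P(|U|>\delta\sqrt n/2)\le2\exp(-cn^\alpha).$$

Given $X_1,\dots,X_{k-1}$, the first-order Hoeffding terms of $U$ are the $(h_k-h_1)(X_i)$. Therefore

$$N\|h_k-h_1\|^2\le\mathbb E_{k-1}U^2\le\delta^2n/4+b^2n^2\,\mathbb P_{k-1}(|U|>\delta\sqrt n/2).$$

As $N\ge n/2$, Markov's inequality shows that

$$\|h_k-h_1\|\le\delta\tag{3.6}$$

outside an event of probability at most $Cn\exp(-cn^\alpha)$. This proves the lemma if $\|h_1\|\le\sigma-2\delta$.

Suppose now that $\|h_1\|>\sigma-2\delta$, and let $\bar f(x):=\mathbb Ef_{\tau_1}(x)$. Then $(h_1-\bar f)(X_1)=\mathbb E_1R_1-\mathbb ER_1$. So (3.3) gives $\|h_1-\bar f\|^2\le bE_n\le\delta^2$ for large $n$, and

$$\mathbb E\|f_{\tau_1}-\bar f\|^2\le\sigma^2-\|\bar f\|^2\le6\sigma\delta .$$

Hence some $g\in\mathcal F$ is within $\sqrt{6\sigma\delta}$ of $\bar f$, and it satisfies $\|g\|>\sigma-\varepsilon$. Let $f$ be associated with $g$ by (2.1). This function is deterministic, and (3.6) implies $\|f-h_k\|\ge\rho-\varepsilon/4$.

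By the Azuma–Hoeffding inequality, outside an event of probability at most $2\exp(-cn^\alpha)$,

$$S_{k-1}(f)\ge-\sqrt n,\qquad \mathbb E_{k-1}Z\le e_n+\sqrt n.\tag{3.7}$$

Fix $X_1,\dots,X_{k-1}$ satisfying (3.6) and (3.7). Since $Z\ge S_n(f)$,

$$H_k\ge\Sigma-e_n-2\sqrt n,\qquad\text{where }\Sigma:=\sum_{i\ge k}(f-h_k)(X_i).$$

The variable $\Sigma$ is a regular sum of $N\sim n$ terms, with standard deviation $s\ge(\rho-\varepsilon/4)\sqrt N$. By (2.2), $e_n+3\sqrt n\le sq\sqrt{\log n}$ for large $n$. Lemma 3.2 yields

$$\frac1n\,\mathbb E_{k-1}H_k^2\ge\mathbb P_{k-1}\big(\Sigma>sq\sqrt{\log n}\big)\ge\frac12\bar\Phi\big(q\sqrt{\log n}\big)\ge\frac{n^{-1/2+4\alpha}}{\log n}.$$

Inserting this in (3.2) and using (3.4), we obtain (3.5). $\square$

From now on, $T$ denotes the right-hand side of (a), (b) or (c), and $j\in\{2,3\}$ is the corresponding order. In each case $T$ is a regular sum of $n$ i.i.d. variables of variance $\sigma^2$. Let $\ell$ be their log-Laplace transform. The next lemma does not use the additional assumptions of (b) and (c).

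**Lemma 3.4.** *For large $n$ and all $t\le t_1$, $\mathbb E(W-t)_+^2\le\mathbb E(T-t)_+^2$.*

*Proof.* Let $W'$ be obtained from $W=\sum\Delta_k$ by deleting each term with $k\le k_0$ for which the inequality in (3.5) fails. The deletion is predictable. By (3.2) and (3.4), the conditional variances of the new increments have deterministic bounds whose sum is at most

$$n\sigma^2-n^{1/2+2\alpha}+2n\bar E\le nv_0,\qquad\text{where } v_0:=\sigma^2-n^{-1/2+\alpha}.$$

So $W'\preceq_2B_n(v_0)$ by Proposition 1.3. The function $(x-t)_+^2$ differs from its tangent at 0 by a quantity in $[0,x^2]$. Both $W$ and $W'$ are centered and bounded by $bn$. Lemma 3.3 thus gives, for all real $t$,

$$\mathbb E(W-t)_+^2\le\mathbb E(B_n(v_0)-t)_+^2+b^2n^2\exp(-cn^\alpha).\tag{3.8}$$

Letting $t\to-\infty$ proves the variance bound in Remark 2.6.

Next, let $V$ be $T$ or $B_n(v_0)$, and let $s^2$ be its variance. We claim that

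$$|\mathbb E(V-t)_+^2-\mathbb E(\Gamma_{s^2}-t)_+^2|\le C\sqrt n\,(\log n)^{12}\,\bar\Phi(t/s)\quad\text{for }t\le t_1.\tag{3.9}$$

For $t\ge0$, write $\mathbb E(V-t)_+^2=2\int_t^\infty(x-t)\mathbb P(V>x)\,dx$. On $[0,s\log^4n]$, Lemma 3.2 allows us to replace the tail by the Gaussian one, with relative error $O(n^{-1/2}\log^{12}n)$. The range $x>s\log^4n$ contributes at most $Cn\exp(-c\log^8n)$ to either integral. Since $\mathbb E(\Gamma_{s^2}-t)_+^2\le s^2\bar\Phi(t/s)$ and $\bar\Phi(t_1/s)\ge\exp(-C\log^6n)$, we get (3.9) on $[0,t_1]$.

For $t<0$, use $\mathbb E(V-t)_+^2=s^2+t^2-\mathbb E(-V-|t|)_+^2$. The same estimates applied to $-V$ give an error $O(\sqrt n\log^{12}n)$, and $\bar\Phi(t/s)\ge1/2$. This proves the claim.

Finally, $\frac d{dw}\mathbb E(\Gamma_w-t)_+^2=\bar\Phi(t/\sqrt w)$. Uniformly for $w\in[nv_0,n\sigma^2]$ and $t\le t_1$, this is equivalent to $\bar\Phi(t/(\sigma\sqrt n))$. With (3.9), we find

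$$\mathbb E(T-t)_+^2-\mathbb E(B_n(v_0)-t)_+^2\ge\tfrac12n^{1/2+\alpha}\,\bar\Phi\big(t/(\sigma\sqrt n)\big)\ge\exp(-C\log^6n).$$

This absorbs the last term of (3.8). $\square$

Beyond $t_1$, the corrective terms are compensated by a gain in the third moment.

**Lemma 3.5.** *In each of the cases (a), (b), (c) and for large $n$, there is a regular sum $T'$, whose law does not depend on $P$ or $\mathcal F$, such that*

$$W\preceq_jT',\qquad\operatorname{Var}(T')=n(\sigma^2+\omega),\qquad\mathbb ET'^3\le\mathbb ET^3-cn .$$

*Moreover, $n^{-1}\log\mathbb Ee^{\lambda T'}$ converges to a limit $\ell_1(\lambda)<\ell(\lambda)$ for each $\lambda>0$, and $\liminf_{\lambda\to\infty}(\ell-\ell_1)(\lambda)>0$.*

*Proof.* Put $v:=\sigma^2+\omega$. We use the usual backward induction: if each increment, or block of increments, is conditionally dominated for $\preceq_j$ by a fixed law, then $W$ is dominated by the convolution of these laws.

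Case (a). Take $T':=B_n(v)$, which dominates $W$ by (3.2), (3.4) and Proposition 1.3. Its third moment is $nv(1-v)$, whereas $\mathbb ET^3=n\sigma^2$. Also $\ell_1\le\log(1+\ell)$, because $e^{\lambda x}\le1+\lambda x+x^2(e^\lambda-1-\lambda)$ for $x\le1$.

Case (b). Put $v_k:=\sigma^2+3E_N$ and $\beta_k:=\beta+3E_N$. By Lemma 3.1, these bound $\mathbb E_{k-1}\Delta_k^2$ and $\mathbb E_{k-1}(\Delta_k)_+^3$. For a small constant $\gamma\in\,]0,\sigma^2-\beta[$,

$$v_k-\mathbb E_{k-1}\Delta_k^2+\mathbb E_{k-1}[\Delta_k^2\mathbb 1_{\Delta_k\le-\gamma}]\ge\gamma.\tag{3.10}$$

This is clear if $\mathbb E_{k-1}\Delta_k^2\le\sigma^2/2$. Otherwise, centering and $-b\le\Delta_k\le1$ give $\mathbb E_{k-1}(\Delta_k)_-\ge\sigma^2/(2+2b)$. The last expectation in (3.10) is then at least $\sigma^4/(2+2b)^2-\gamma^2$.

Let $\varphi(x)=(x-t)_+^3$ and $Q_x(u):=\int_0^1(1-s)\varphi''(x+su)\,ds$. The function $Q:=Q_0$ is nonnegative, nondecreasing and convex. Hence, for $u\le1$,

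$$Q(u)\le Q(0)+(Q(1)-Q(0))u_+-(Q(0)-Q(-\gamma))\mathbb 1_{u\le-\gamma}.$$

With (3.10), this gives

$$\mathbb E_{k-1}\varphi(\Delta_k)-\varphi(0)=\mathbb E_{k-1}[\Delta_k^2Q(\Delta_k)]\le G\varphi(0),$$

where

$$G\varphi(x):=\beta_kQ_x(1)+(\sigma^2-\beta-\gamma)Q_x(0)+\gamma Q_x(-\gamma).$$

The operator $G$ generates a centered Lévy process $(\xi_s)$, with $\xi_1$ distributed as $\Gamma_{\sigma^2-\beta-\gamma}+\tilde\Pi_{\beta_k}-\gamma\tilde\Pi_{1/\gamma}$. As $G\varphi$ is convex,

$$\mathbb E\varphi(\xi_1)-\varphi(0)=\int_0^1\mathbb EG\varphi(\xi_s)\,ds\ge G\varphi(0).$$

Thus $\Delta_k\preceq_3\xi_1$ conditionally. By (3.4) and Jensen's inequality, we may take

$$T':=\Gamma_{n(\sigma^2-\beta-\gamma)}+\tilde\Pi_{n(\beta+\omega)}-\gamma\tilde\Pi_{n/\gamma}.$$

Its third moment is $n(\beta+\omega-\gamma^2)$. The function $(\ell-\ell_1)(\lambda)=\gamma\lambda^2/2-(e^{-\gamma\lambda}-1+\gamma\lambda)/\gamma$ is positive and increasing on $]0,\infty[$.

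Case (c). Let $k\le n/2$, let $\vartheta$ have law $\mathcal B_0(-v,1)$, and put

$$D(t):=\mathbb E(\vartheta-t)_+^2-\mathbb E_{k-1}(\Delta_k-t)_+^2 .$$

Inequality (3.1) with $\phi(x)=(x+v)_+^2$ gives $D(-v)\ge\varepsilon/2$ for large $n$. On $[-v,1[$, the function

$$\frac{D(t)}{(1-t)^2}=\frac v{1+v}-\mathbb E_{k-1}\Big[\frac{(\Delta_k-t)_+^2}{(1-t)^2}\Big]$$

is nondecreasing, since $\Delta_k\le1$. On $]-\infty,-v]$, the function $D(t)=v-\mathbb E_{k-1}\Delta_k^2+\mathbb E_{k-1}(t-\Delta_k)_+^2$ is nonnegative and $2b$-Lipschitz. So, for a small constant $\gamma\in\,]0,1[$,

$$D(t)\ge\gamma(1-t)^2\,\mathbb 1_{-v-\gamma\le t\le1}\quad\text{for all real }t.\tag{3.11}$$

Let $\eta$ have law $(1-\gamma)\mathcal B_0(-v,1)+\gamma\mathcal B_0(-v-\gamma,v/(v+\gamma))$. Both components have variance $v$. Therefore $\mathbb E(\vartheta-t)_+^2-\mathbb E(\eta-t)_+^2$ is at most the right-hand side of (3.11), and $\Delta_k\preceq_2\eta$ conditionally.

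Apply Proposition 1.3 conditionally to the block of increments with $k>n/2$. We may then take for $T'$ the sum of $\lfloor n/2\rfloor$ copies of $\eta$ and $\lceil n/2\rceil$ copies of $\vartheta$, all independent.

The third moment of $\mathcal B_0(-v/y,y)$ is $v(y-v/y)$, which increases with $y$. This gives the bound on $\mathbb ET'^3$. Next, $\eta\preceq_2\vartheta$ and their laws differ, including in the limit $v=\sigma^2$. The identity $e^{\lambda x}=\frac{\lambda^3}2\int(x-t)_+^2e^{\lambda t}dt$ then gives $\ell_1<\ell$. Finally, $(\ell-\ell_1)(\lambda)\to-\frac12\log(1-\gamma)$ as $\lambda\to\infty$. $\square$

*Proof of Theorem 2.1.* For $x\ge t_1$, put $u:=x/(\sigma\sqrt n)$. As long as $u\le c\sqrt n$, Lemmas 3.2 and 3.5 give

$$\log\frac{\mathbb P(T'>x)}{\mathbb P(T>x)}\le-\frac{cu^3}{\sqrt n}+C\Big(\omega u^2+\frac u{\sqrt n}+\frac{u^4}n\Big).$$

Since $u\ge\sigma^{-1}\log^3n$, there is a constant $\delta\in\,]0,1[$ such that, for large $n$,

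$$\mathbb P(T'>x)\le\mathbb P(T>x)\quad\text{for }t_1\le x\le\delta n.\tag{3.12}$$

Above $\delta n$ we argue as Aubrun and Nechita [1, Proposition 2.5]. Let $\ell^*$ be the Legendre transform of $\ell$. By Cramér's theorem [6, Corollary 2.2.19], $n^{-1}\log\mathbb P(T\ge ny)\to-\ell^*(y)$ for $y\in[\delta,1]$. The convergence is uniform, because the functions are monotone and the limit is finite and continuous on this interval.

By Lemma 3.5, for each such $y$ there is $\lambda>0$ with $\lambda y-\ell_1(\lambda)>\ell^*(y)$. By compactness, finitely many values of $\lambda$ suffice, with a uniform margin. Using $x_+^i\le i!\,\lambda^{-i}e^{\lambda x}$, we obtain for large $n$

$$\mathbb E(T'-t)_+^i\le\mathbb P(T\ge t+1)\le\mathbb E(T-t)_+^i\quad\text{for }\delta n\le t\le n-1,\ i=1,2,3.\tag{3.13}$$

For $t_1\le t\le\delta n$,

$$(x-t)_+^j=(\min(x,\delta n)-t)_+^j+\sum_{i=1}^j\binom ji(\delta n-t)^{j-i}(x-\delta n)_+^i .$$

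Hence (3.12), (3.13) and $W\preceq_jT'$ give $\mathbb E(W-t)_+^j\le\mathbb E(T-t)_+^j$ on $[t_1,n-1]$. For $t\in[n-1,n]$, the bound $W\le n$ and (3.13) give

$$\mathbb E(W-t)_+^j\le(n-t)^j\,\mathbb E(W-n+1)_+^j\le(n-t)^j\,\mathbb P(T\ge n)\le\mathbb E(T-t)_+^j .$$

For $t>n$ the left-hand side vanishes.

It remains to treat $t\le t_1$. When $j=2$, this is Lemma 3.4. When $j=3$, combine that lemma with the identity $(x-t)_+^3=(x-t_1)_+^3+3\int_t^{t_1}(x-s)_+^2\,ds$. $\square$

Both examples use the following device, with $P$ the Lebesgue measure on an interval of length 1. Cut a subinterval $J$ of length $r$ into $nK$ equal cells. For a union $A$ of $K$ cells, put $\chi_A:=\mathbb 1_A-\mathbb 1_J/n$. This function is centered, and $\|\chi_A\|^2=r(n-1)/n^2$. If at most $K$ observations fall in $J$, some $A$ contains all of them.

**Lemma 3.6.** *For every $k\ge1$,*

$$\mathbb E\max_A|S_k(\chi_A)|\le\min\Big\{kr,\ \sqrt{Kkr},\ K^{3/4}\Big(kr+\frac{3k^2r^2}{nK}\Big)^{1/4}\Big\}.$$

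*Proof.* The first bound follows from $|\chi_A|\le\mathbb 1_J$. For a cell $J_l$, the function $\zeta_l:=\mathbb 1_{J_l}-\mathbb 1_J/(nK)$ is centered, and $P(\zeta_l^4)\le P(\zeta_l^2)\le r/(nK)$. Each $\chi_A$ is a sum of $K$ of these functions. By Hölder's inequality,

$$|S_k(\chi_A)|\le K^{1-1/i}\Big(\sum_lS_k(\zeta_l)^i\Big)^{1/i}\quad\text{for }i=2,4 .$$

Taking expectations gives the other two bounds. $\square$

*Proof of Theorem 2.5.* Let $P$ be uniform on $[-1/2,1/2]$. Put

$$\mu_k:=\rho\sqrt{k\log k},\qquad s_r:=\mathbb 1_{[0,r[}-\mathbb 1_{[-r,0[},\qquad r_0:=\sigma^2/2,\qquad g:=s_{r_0}.$$

*Step 1: one block.* For a large integer $n$, set

$$\gamma:=\frac{\mu_n}{nr_0},\qquad r:=\frac{\sigma^2}{2(1-\gamma)^2+\gamma^2(n-1)/n^2},\qquad K:=\lceil nr+n^{2/3}\rceil,\qquad J:=[0,r[.$$

Then $r=r_0(1+2\gamma+O(\gamma^2))<1/2$. Let $\mathcal H_n$ be the finite class of the functions

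$$f_A:=(1-\gamma)s_r+\gamma\chi_A .$$

They are centered, take values in $[-1,1]$ and have norm exactly $\sigma$. Moreover,

$$|f_A-g|\le u_n:=2\gamma+\mathbb 1_{r_0\le|x|\le r},\qquad\|u_n\|^2=O(\gamma).$$

Their pointwise maximum is $f^*:=(1-\gamma)s_r+\gamma(1-1/n)\mathbb 1_J$. We have $P(f^*)=\gamma r(1-1/n)$ and $\|f^*\|^2=r(1-\gamma/n)^2+r(1-\gamma)^2$. Since $n\gamma^2=O(\log n)$,

$$\mathbb ES_n(f^*)=\mu_n+O(\log n),\qquad\operatorname{Var}(S_n(f^*))=n\sigma^2+2\mu_n+O(\log n).\tag{3.14}$$

*Step 2: the class.* Take $n_1$ large, and choose $n_2,n_3,\dots$ with

$$(\log n_j)^{1/4}\ge3+2\sum_{i<j}|\mathcal H_{n_i}|.\tag{3.15}$$

As $|\mathcal H_n|\ge n$, this forces $n_j\ge\exp(n_{j-1}^4)$. Let $\mathcal F^0:=\{g\}\cup\bigcup_j\mathcal H_{n_j}$ and $\kappa:=1-\rho/\sigma\in[-1,1[$. Define

$$\mathcal F:=\mathcal F^0\cup\{\kappa g\}\ \text{ if }\kappa\ge0,\qquad\mathcal F:=\mathcal F^0\cup\kappa\mathcal F^0\ \text{ if }\kappa<0 .$$

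For $n_1$ large, every element of $\mathcal F$ is within distance $\rho$ of $g$. Every element is also at distance at least $\rho$ from another one. Indeed, for $f\in\mathcal F^0$, we have $\|f-\kappa g\|\ge\rho$ if $\kappa\ge0$, and $\|f-\kappa f\|=\rho$ if $\kappa<0$. Hence $\rho(\mathcal F)=\rho$.

Each function of $\pm\mathcal F^0$ is below $-(1+\sigma^2)/2$ on a set of measure at least $r_0$. Any other element of $\mathcal F$ has norm $|\kappa|\sigma<\sigma$. This gives (2.3).

If $\rho=2\sigma$, then $Z$ is the supremum norm of the sum of the vectors $(f(X_i))_{f\in\mathcal F^0}$. These lie almost surely in the separable space of convergent sequences, because $u_n\to0$ almost everywhere.

*Step 3: growth of the mean.* The first two bounds of Lemma 3.6 give

$$\mathbb E\max_{f\in\mathcal H_n}|S_k(f-g)|\le\sqrt k\,\|u_n\|+(1+o(1))\,\mu_n\min\{k/n,\sqrt{k/n}\},$$

where $o(1)$ refers to $n\to\infty$ and is uniform in $k$. We sum over the blocks, for $k\le\sqrt{n_{j+1}}$. By (3.15), the blocks $i<j$ contribute $O((\log n_j)^{1/4}\sqrt k)$. The blocks $i>j$ and the function $g$ contribute $O(\sqrt k)$. Thus

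$$\mathbb E\sup_{f\in\mathcal F}|S_k(f)|\le C(\log n_j)^{1/4}\sqrt k+(1+o(1))\,\mu_{n_j}\min\{k/n_j,\sqrt{k/n_j}\}.\tag{3.16}$$

For $\sqrt{n_j}\le k\le\sqrt{n_{j+1}}$, the right-hand side is at most $(1+o(1))\mu_k$. So $\mathcal F$ is Glivenko–Cantelli and $\limsup e_k/\mu_k\le1$. Dividing (3.16) by $k$ and summing over $k\le n_j$ also gives $n\bar E\le(1+o(1))\mu_n$ for $n=n_j$.

*Step 4: the variance at $n=n_j$.* Let $\mathcal L$ consist of $g$, the blocks $i<j$, and their multiples by $\kappa$ that belong to $\mathcal F$. If $\kappa<0$, add to it $f^-:=\kappa(1-\gamma)s_r$, which satisfies $\kappa f_A\le f^-+1/n$ for all $f_A\in\mathcal H_n$. Then $|\mathcal L|\le(\log n)^{1/4}$, and the elements of $\mathcal L$ are centered and within distance $\rho$ of $g$.

When $S_n(\mathbb 1_J)\le K$, we have $\max_AS_n(f_A)=S_n(f^*)$. Consequently $D:=Z-S_n(f^*)$ satisfies

$$|D|\le U+\sum_{f\in\mathcal L}V_f,$$

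where

$$V_f:=(S_n(f-f^*))_+,\qquad U:=1+n\mathbb 1_{S_n(\mathbb 1_J)>K}+\sum_{i>j}S_n(u_{n_i}).$$

Hoeffding's inequality and the growth of $(n_i)$ give $\mathbb EU^2=O(1)$.

Let $f\in\mathcal L$ and $\lambda:=\rho^{-1}\sqrt{(\log n)/n}$. Since $\|f-f^*\|^2\le\rho^2+O(\sqrt\gamma)$, (3.14) gives

$$\log\mathbb Ee^{\lambda S_n(f-f^*)}\le-\lambda\mu_n+\tfrac12n\lambda^2\rho^2+o(1)=-\tfrac12\log n+o(1).$$

So $\mathbb P(V_f>x)\le2n^{-1/2}e^{-\lambda x}$ for $x\ge0$. It follows that

$$\mathbb EV_f=O(1/\sqrt{\log n}),\qquad \mathbb EV_f^2=O(\sqrt n/\log n).$$

Put $\Sigma:=S_n(f^*)-\mathbb ES_n(f^*)$. Hoeffding's inequality gives $\mathbb P(|\Sigma|>4\sqrt{n\log n})\le2n^{-8}$, whence $\mathbb E[|\Sigma|V_f]=O(\sqrt n)$. Altogether, $\mathbb E|D|=O(1)$ and

$$|\operatorname{Var}(Z)-\operatorname{Var}(S_n(f^*))|\le2\,\mathbb E|\Sigma D|+\mathbb ED^2=O\big(\sqrt n\,(\log n)^{1/4}\big)=o(\mu_n).$$

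With (3.14), this gives the stated asymptotics of $\mathbb E[Z]$ and $\operatorname{Var}(Z)$. Finally, $\operatorname{Var}(Z)\le n\sigma^2+2n\bar E$ by (3.2), so $n\bar E\ge(1+o(1))\mu_n$. $\square$

*Proof of Theorem 2.7.* (i) Write $T:=B_n(\sigma^2)$. If all elements of $\mathcal F$ coincide in $L^2(P)$, the claim follows from Proposition 1.3. Otherwise $\rho(\mathcal F)>0$, and the central limit theorem applied to two distinct elements gives $e_n\ge2c_1\sqrt n$ for some $c_1>0$ and large $n$.

Choose $\delta>0$ with $\delta(1+2/\sigma^2)\le c_1$. A Donsker class is totally bounded and asymptotically equicontinuous in mean [14, Corollary 2.3.12]. Therefore $e_n=O(\sqrt n)$, and $\mathcal F$ is a finite union of subclasses $\mathcal F_1,\dots,\mathcal F_L$, each of which has $\limsup_k e_k/\sqrt k<\delta$. Lemma 3.4 settles the range $t\le t_1$.

Let $Z_l$ be the supremum over $\mathcal F_l$. For large $n$, this subclass has $\bar E\le2\delta/\sqrt n$. Put $y:=(1+4\delta/(\sigma^2\sqrt n))^{1/2}$. By (3.2) and Proposition 1.3, $Z_l-\mathbb EZ_l\preceq_2yT$. Since $T\le n$, we have $yT\le T+2\delta\sqrt n/\sigma^2$. Hence

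$$\mathbb E(W-t)_+^2\le\sum_l\mathbb E(Z_l-e_n-t)_+^2\le L\,\mathbb E(T-t-c_1\sqrt n)_+^2 .$$

The atoms of $T$ have spacing $d:=1+\sigma^2$. For an atom $x\ge0$, the ratio of consecutive binomial probabilities gives

$$\mathbb P(T=x+d)\le\Big(1+\frac x{n\sigma^2}\Big)^{-1}\mathbb P(T=x).$$

For $t\ge t_1$, it follows that

$$\mathbb E(W-t)_+^2\le L\Big(1+\frac{t_1}{n\sigma^2}\Big)^{-\lfloor c_1\sqrt n/d\rfloor}\mathbb E(T-t)_+^2 .$$

The factor in front tends to 0, which proves (i).

(ii) As $\lambda\to0$,

$$\frac{e^\lambda-1}{1+p(e^\lambda-1)}=\lambda+\big(\tfrac12-p\big)\lambda^2+O(\lambda^3).$$

Fix $\lambda\in\,]0,1]$ and $\delta>0$ such that the left-hand side exceeds $(1+2\delta)\lambda$.

For large $n$, apply the device of Lemma 3.6 with $J=[p,p+n^{-1/2}[$ and $K=\lceil10\sqrt n\rceil$. Let $\mathcal S_n$ consist of the sets $[n^{-3/2},p[\,\cup A$, each of which has measure $p$. Take $n_1$ large and $n_{j+1}=n_j^2$, and let $\mathcal S$ consist of $[0,p[$ and all the sets in the $\mathcal S_{n_j}$.

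For $S\in\mathcal S_n$, the function $\mathbb 1_S-\mathbb 1_{[0,p[}$ is the sum of $\chi_A$ and a centered function of norm $O(n^{-3/4})$ that does not depend on $A$. The first and third bounds of Lemma 3.6 give

$$(1-p)\frac{e_k}{\sqrt k}\le\sum_j\Big(Cn_j^{-1/4}+\min\big\{(k/n_j)^{1/2},\,C(n_j/k)^{1/4}\big\}\Big).$$

The right-hand side is bounded in $k$. If $n_1$ is large enough, it is at most $1+\delta$ at every $k=n_j$.

Now let $n=n_j$ and $I:=[n^{-3/2},p+n^{-1/2}[$. On the event $\{S_n(\mathbb 1_J)\le K\}$, we have $(1-p)Z\ge S_n(\mathbb 1_I)-np$. Under the law tilted by $e^{\lambda S_n(\mathbb 1_I)}$, the mean of $S_n(\mathbb 1_J)$ is at most $e^\lambda\sqrt n$. By Markov's inequality, the event therefore has tilted probability at least $1/2$. Thus, with $T=B_n(\sigma^2)$ and $\sigma^2=p/(1-p)$,

$$\begin{aligned}\log\mathbb Ee^{\lambda(1-p)W}&\ge n\log\big(1+P(I)(e^\lambda-1)\big)-\lambda np-\lambda(1+\delta)\sqrt n-\log2\\&\ge\log\mathbb Ee^{\lambda(1-p)T}+\lambda\delta\sqrt n-O(1).\end{aligned}$$

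Increasing exponentials belong to $\mathcal G^2$, so $W\preceq_2T$ fails for all large $j$. $\square$
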